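# A short proof of the minimax exact penalty theorem for invex interval-valued multitime control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an interval-valued multitime control problem with first-order PDE constraints. Antczak proved that, under invexity hypotheses, a Karush-Kuhn-Tucker point of this problem is LU-optimal for the minimax penalized problem once the penalty parameter is at least the sum of the absolute values of the normalized constraint multipliers. We derive this theorem, with the same hypotheses and threshold, from one chain of inequalities. The converse holds for feasible solutions of the penalized problem, but an example shows that feasibility does not follow from the invexity hypotheses, however large a constant penalty parameter is taken. We obtain feasibility from a strict threshold inequality, the end conditions and one comparison of weighted costs.

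**Key words:** interval-valued multitime control problem, first-order PDE constraints, minimax exact penalty function, LU-optimal solution, invexity

## 1. Introduction

When only bounds on the data of a model are known, its cost is naturally an interval. Such costs can be compared endpoint by endpoint, which leads to LU-optimality (see Wu [14]). In multitime control, the cost is a multiple integral and the state obeys a system of first-order PDEs. Mititelu [11] studied such problems under invexity, a generalization of convexity that goes back to Hanson [8].

The minimax penalty method removes the constraints by adding a multiple of their largest violation to the cost. It was introduced by Bandler and Charalambous [3], and bounds for its parameter were given by Charalambous [4] and Antczak [1]. Jayswal and Preeti [9] applied it to real-valued multitime variational problems.

Antczak [2] treated the interval-valued control problem. His main result [2, Theorem 2] says that, under invexity, a Karush-Kuhn-Tucker (KKT) point is LU-optimal for the penalized problem whenever the parameter reaches an explicit threshold. His proof, the only one known to us, is by contradiction and runs through formulas (14)–(33) of [2]. It expands the interval order into three cases, rescales the multipliers to a point of a simplex, invokes a lemma on maxima over the simplex, and treats a zero threshold separately.

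The aim of this paper is to prove that theorem directly (Theorem 1). We bound the weighted penalty function from below by the Lagrangian and observe that the first variation of the Lagrangian is the integral of a divergence. No auxiliary lemma, rescaling or case distinction is needed.

The ingredients are classical. Sufficiency by integration by parts is found in Mangasarian [10] and, for invex control problems, in Mond and Smart [12]. The passage from a Lagrangian saddle point to an exact penalty appears in Truemper [13], and the dual-norm threshold in Han and Mangasarian [7]. For positive weighted sums, see Geoffrion [6]. Our contribution is the short combined argument, together with an analysis of the converse [2, Theorem 3].

That converse is true if the solution of the penalized problem is assumed feasible (Theorem 2(i)). It is false if feasibility is part of the conclusion (Example 1). Theorem 2(ii) gives additional conditions under which feasibility does follow.

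## 2. Preliminaries and the control problem

For intervals $V=[v^L,v^U]$ and $W=[w^L,w^U]$, write $V\prec_{LU}W$ if $v^L\le w^L$, $v^U\le w^U$ and $V\ne W$. For $\lambda=(\lambda^L,\lambda^U)$ with positive entries, put $\lambda\cdot V=\lambda^Lv^L+\lambda^Uv^U$. Clearly,

$$V\prec_{LU}W\quad\Longrightarrow\quad\lambda\cdot V<\lambda\cdot W.\tag{1}$$

We use the following notation.

- $\Omega\subset\mathbb R^q$ is a box with opposite corners $t_0,t_1$. All integrals are Lebesgue integrals over $\Omega$, and $\partial_\beta=\partial/\partial t^\beta$.
- $Z=\mathcal X\times\mathcal U$ is the set of pairs $z=(x,u)$ consisting of a piecewise smooth state $x=(x^\alpha)$ and a piecewise continuous control $u=(u^r)$. As in [2], the state is written in fixed coordinates on an $n$-dimensional manifold.
- $\varphi[z]$ is the function $t\mapsto\varphi(t,x(t),\partial x(t),u(t))$.
- The indices range over $1\le\alpha\le n$, $1\le\beta\le q$, $1\le j\le m$, $1\le r\le s$. Repeated indices are summed unless stated otherwise.

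Piecewise smooth functions are continuous and consist of finitely many $C^1$ pieces, so they are Lipschitz on $\Omega$. Pointwise relations are required almost everywhere, which allows for discontinuities of controls and derivatives.

Let $f^L\le f^U$, $G_j$ and $H^\alpha_\beta$ be $C^1$ functions of $(t,x,u)$, and put $h^\alpha_\beta[z]=H^\alpha_\beta[z]-\partial_\beta x^\alpha$. The control problem is

$$\begin{aligned}&\min\ F(z)=\Big[\int f^L[z],\ \int f^U[z]\Big]\\ &\text{s.t. }\ G_j[z]\le0,\quad h^\alpha_\beta[z]=0,\quad x(t_0)=x_0,\quad x(t_1)=x_1.\end{aligned}\tag{IVMCP}$$

Its feasible set is denoted by $\Gamma$. We call the last two equalities the *end conditions*.

**Definition 1.** A feasible point of an interval-valued minimization problem is *LU-optimal* if no feasible point has a cost that is smaller in the sense of $\prec_{LU}$.

For $\Phi(z)=\int\varphi[z]$, define the first variation

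$$\Phi'(\bar z;\eta,\xi)=\int\Big(\varphi_{x^\alpha}[\bar z]\,\eta^\alpha+\varphi_{\partial_\beta x^\alpha}[\bar z]\,\partial_\beta\eta^\alpha+\varphi_{u^r}[\bar z]\,\xi^r\Big).$$

**Definition 2.** Let $\eta:\Omega\times Z^2\to\mathbb R^n$ and $\xi:\Omega\times Z^2\to\mathbb R^s$ be of class $C^1$ and $C^0$ in $t$, respectively, and let both vanish for $t\in\partial\Omega$. The functional $\Phi$ is *invex at $\bar z$ on $Z$ with respect to $\eta,\xi$* if

$$\Phi(z)-\Phi(\bar z)\ge\Phi'\big(\bar z;\eta(\cdot,z,\bar z),\xi(\cdot,z,\bar z)\big)\quad\text{for all }z\in Z.$$

This inequality is preserved by nonnegative linear combinations of functionals that share $\eta$ and $\xi$.

**Definition 3.** A pair $\bar z\in\Gamma$ is a *KKT point* if there are numbers $\lambda^L,\lambda^U>0$ with $\lambda^L+\lambda^U=1$ and piecewise smooth functions $\mu_j\ge0$ and $\vartheta^\beta_\alpha$ on $\Omega$ such that the function

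$$\ell=\lambda^Lf^L+\lambda^Uf^U+\mu_jG_j+\vartheta_\alpha^\beta H^\alpha_\beta$$

satisfies

$$\ell_{x^\alpha}[\bar z]=-\partial_\beta\vartheta^\beta_\alpha,\qquad \ell_{u^r}[\bar z]=0,\qquad \mu_jG_j[\bar z]=0.\tag{2}$$

An LU-optimal solution of (IVMCP) that is a KKT point is called *normal*.

**Remark 1.** These are conditions (6)–(9) of [2], with two conventions made explicit. The normalization $\lambda^L+\lambda^U=1$, which can always be achieved by scaling the multipliers, is used there to obtain (14). The continuity of $\vartheta$ is used there in (22). Examples 2 and 3 show that Theorem 1 fails without either convention.

## 3. The minimax exact penalty method

For an integrable function $c\ge0$ on $\Omega$, put

$$p[z]=\max_{j,\alpha,\beta}\big\{0,\ G_j[z],\ |h^\alpha_\beta[z]|\big\}.$$

The penalized problem is

$$\min_{z\in Z}\ P_c(z)=\Big[\int\big(f^L[z]+c\,p[z]\big),\ \int\big(f^U[z]+c\,p[z]\big)\Big].\tag{IVMCP$_\infty(c)$}$$

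Note that $P_c=F$ on $\Gamma$.

The following is [2, Theorem 2], with the additional estimate (3). In hypothesis c), the derivative inside $h^\alpha_\beta$ is that of the variable state, as in [2, (19)].

**Theorem 1.** *Let $\bar z$ be a KKT point with multipliers $\lambda,\mu,\vartheta$. Assume that the following functionals are invex at $\bar z$ on $Z$ with respect to the same $\eta,\xi$:*

*a) $\int f^L[z]$ and $\int f^U[z]$;*

*b) $\int\mu_jG_j[z]$ for each $j$ (no summation);*

*c) $\int\vartheta^\beta_\alpha h^\alpha_\beta[z]$ for each $\alpha,\beta$ (no summation).*

*If*

$$c\ge\bar c:=\sum_j\mu_j+\sum_{\alpha,\beta}|\vartheta^\beta_\alpha|,$$

*then $\bar z$ is LU-optimal in (IVMCP$_\infty(c)$). Moreover,*

$$\lambda\cdot P_c(z)-\lambda\cdot P_c(\bar z)\ge\int(c-\bar c)\,p[z]\quad\text{for all }z\in Z.\tag{3}$$

**Proof.** By a)–c), the Lagrangian

$$L(z)=\lambda\cdot F(z)+\int\big(\mu_jG_j[z]+\vartheta^\beta_\alpha h^\alpha_\beta[z]\big)$$

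is invex at $\bar z$. The last integrand is at most $\bar c\,p[z]$, by the definition of $p$ and $\mu_j\ge0$. It vanishes at $z=\bar z$, so $L(\bar z)=\lambda\cdot P_c(\bar z)$. Using these facts, $\lambda^L+\lambda^U=1$, and then (2), we get

$$\begin{aligned}
\lambda\cdot P_c(z)-\lambda\cdot P_c(\bar z)-\int(c-\bar c)\,p[z]
&\ge L(z)-L(\bar z)\\
&\ge\int\big(\ell_{x^\alpha}[\bar z]\,\eta^\alpha-\vartheta^\beta_\alpha\,\partial_\beta\eta^\alpha+\ell_{u^r}[\bar z]\,\xi^r\big)\\
&=-\int\partial_\beta\big(\vartheta^\beta_\alpha\eta^\alpha\big)=0.
\end{aligned}$$

The last integral vanishes because each $\vartheta^\beta_\alpha\eta^\alpha$ is Lipschitz and zero on $\partial\Omega$. This proves (3). The right-hand side of (3) is nonnegative, so (1) excludes $P_c(z)\prec_{LU}P_c(\bar z)$. ∎

The proof uses a)–c) only through the invexity of $L$, and it does not use the boundary values of $\xi$. Since normal solutions are KKT points, we also recover [2, Corollary 1].

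**Corollary 1.** *A normal LU-optimal solution of (IVMCP) that satisfies a)–c) is LU-optimal in (IVMCP$_\infty(c)$) for every $c\ge\bar c$.*

We now turn to the converse. Part (ii) below adapts the usual argument that raising an exact parameter forces feasibility (see, for example, Dolgopolik [5, Lemma 1]). The end conditions are assumed there because $p$ does not penalize them.

**Theorem 2.** *Let $z^*$ be LU-optimal in (IVMCP$_\infty(c)$).*

*(i) If $z^*\in\Gamma$, then $z^*$ is LU-optimal in (IVMCP).*

*(ii) Let the hypotheses of Theorem 1 hold with $c>\bar c$ almost everywhere. If $z^*$ satisfies the end conditions and $\lambda\cdot P_c(z^*)\le\lambda\cdot P_c(\bar z)$, then $z^*\in\Gamma$, so (i) applies.*

**Proof.** Part (i) holds because $P_c=F$ on $\Gamma$. In (ii), inequality (3) gives $\int(c-\bar c)\,p[z^*]\le0$. Hence $p[z^*]=0$ almost everywhere, and $z^*\in\Gamma$. ∎

The comparison of weighted costs in (ii) is automatic when the width of the interval does not depend on the state or the control.

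**Corollary 2.** *Let the hypotheses of Theorem 1 hold with $c>\bar c$ almost everywhere, and let $f^U-f^L$ depend only on $t$. Then the LU-optimal solutions of (IVMCP) are exactly those LU-optimal solutions of (IVMCP$_\infty(c)$) that satisfy the end conditions.*

**Proof.** The intervals $F(z)$ and $P_c(z)$ have constant width. Thus LU-optimality in the two problems means minimizing $\lambda\cdot F$ on $\Gamma$ and $\lambda\cdot P_c$ on $Z$, respectively. By (3), both minima equal $\lambda\cdot F(\bar z)$. Since $P_c=F$ on $\Gamma$, every solution of the first problem solves the second. Theorem 2 gives the other inclusion. ∎

**Remark 2.** Theorem 3 of [2] asserts that a "normal" LU-optimal solution $z^*$ of the penalized problem is LU-optimal in (IVMCP). It assumes solvability of (IVMCP), invexity on $\Gamma$, and $c\ge\bar c$ for the multipliers of any KKT point.

Normality is defined in [2, Definition 6] only for feasible pairs. If the word is meant to include feasibility, Theorem 2(i) proves the assertion without the other hypotheses. If feasibility is to be deduced, as the proof in [2] sets out to do, the assertion is false by Example 1.

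That proof uses two stronger premises: invexity at pairs not known to be feasible, and $P_c(z^*)\prec_{LU}P_c(z)$ for all other $z$. With invexity on $Z$ and this second premise, Theorem 1 immediately gives $z^*=\bar z$, so that version is also covered.

## 4. Illustrative examples

In Examples 1 and 2, let $q$ be arbitrary, $\Omega=[0,1]^q$ and $n=m=1$. The dynamics are $\partial_\beta x=v_\beta$, where $v=(v_\beta)$ is part of the control, and $x_0=x_1=0$. Put $\rho(t)=\prod_\beta t^\beta(1-t^\beta)$.

**Example 1 (the unrestricted converse fails).** Let $u=(a,b,v)$ and

$$[f^L,f^U]=[-e^a,e^a],\qquad G=(1-ab)^2-a^3.$$

The inequality $G\le0$ forces $a>0$. The pair with $x=0$, $v=0$, $a=b=1$ is feasible. Since $f^L=-f^U$, every feasible pair is LU-optimal. Every feasible pair is also a KKT point, with $\lambda=(\frac12,\frac12)$, $\mu=0$ and $\vartheta=0$.

Every KKT point has $\bar c=0$. Indeed, $\ell_{v_\beta}=0$ gives $\vartheta^\beta=0$, and $\ell_b=0$ gives $\mu a(1-ab)=0$. Where $\mu>0$, we would have $G=0$ and hence $(1-ab)^2=a^3>0$, a contradiction. So $\mu=0$.

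The functionals in b) and c) are therefore zero. Those in a) satisfy the invexity inequality with equality, for all $z,\bar z\in Z$, if we take

$$\eta=0,\qquad \xi=\Big(\rho\,\frac{\int(e^a-e^{\bar a})}{\int\rho\,e^{\bar a}},\,0,\dots,0\Big).$$

Thus the problem is solvable, a)–c) hold on all of $Z$ at every KKT point, and every constant $c>0$ strictly exceeds every threshold.

Fix such a $c$, and put $g(a)=\frac12e^a+c\max\{0,-a\}^3$. This function tends to $+\infty$ as $|a|\to\infty$, and $g'>0$ on $[0,\infty)$. It therefore attains its minimum at some $a_c<0$. Since $p[z]\ge\max\{0,-a\}^3$, we have

$$\big(\tfrac14,\tfrac34\big)\cdot P_c(z)=\int\big(\tfrac12e^a+c\,p[z]\big)\ge g(a_c)\quad\text{for all }z\in Z.$$

Equality holds at the pair $z^*$ given by $x=0$, $v=0$, $a=a_c$, $b=1/a_c$. By (1), $z^*$ is LU-optimal in the penalized problem. It satisfies the end conditions and even minimizes a weighted sum with positive weights. However, it is infeasible, because $G[z^*]=-a_c^3>0$.

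**Example 2 (the threshold is sharp).** Let $u=(a,v)$, $f^L=f^U=-a$ and $G=a$. Then $\bar z=0$ is a KKT point with $\lambda=(\frac12,\frac12)$, $\mu=1$ and $\vartheta=0$, so $\bar c=1$. Hypotheses a)–c) hold with $\eta=0$ and $\xi=\big(\rho\int a\big/\int\rho,\,0,\dots,0\big)$.

For constant $c$, the infeasible pair $x=0$, $v=0$, $a=1$ has penalized cost $[c-1,c-1]$, whereas $P_c(\bar z)=[0,0]$. Hence the conclusion of Theorem 1 fails for $c<1$, and that of Theorem 2(ii) fails for $c=1$. Halving all multipliers preserves (2) and a)–c) but gives $\bar c=\frac12$. So the normalization of $\lambda$ cannot be omitted.

**Example 3 (the multiplier $\vartheta$ must not jump).** On $\Omega=[0,2]$, take $f^L=f^U=u^2/2$, $G\equiv-1$, $\dot x=u$ and $x(0)=x(2)=0$. Put

$$\bar x=1-|t-1|,\qquad \bar u=\dot{\bar x},\qquad \lambda=(\tfrac12,\tfrac12),\qquad\mu=0,\qquad\vartheta=-\bar u.$$

Then (2) holds for $t\ne1$. The first variations in a) and c) are $\int\bar u\,\xi$ and $2\eta(1)-\int\bar u\,\xi$. Admissible $\eta,\xi$ can give these two numbers any prescribed values, so a)–c) can be satisfied. Nevertheless, $P_c(0)=[0,0]\prec_{LU}[1,1]=P_c(\bar z)$ for every $c$.

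## 5. Conclusions

Under the invexity hypotheses of [2], a KKT point minimizes the Lagrangian. For $c\ge\bar c$, the Lagrangian lies below the weighted minimax penalty function and agrees with it at that point. This is all that the main theorem of [2] requires.

The same hypotheses do not make every LU-optimal solution of the penalized problem feasible. They do give equality of the two solution sets when $c>\bar c$, the end conditions are imposed, and the interval width depends only on $t$.
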